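# Tight Approximation Ratios for Diverse Pairs and Triples in Cardinality-Constrained Submodular Maximization with a Known Quality Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a monotone submodular function and a matroid, the diverse solutions problem asks for $r$ $\alpha$-approximate solutions with the largest sum of pairwise Hamming distances. Do, Guo, Neumann and Neumann analyzed two greedy algorithms for it. We ask how close any efficient algorithm can come to the optimal diversity of the instance, when $r$ is constant and the quality threshold is known and may not be relaxed.

Under a cardinality constraint, we determine the optimal ratio for $r=2$ and $r=3$ at every $\alpha<1-1/e$. For two solutions and $\alpha>1/2$, it is the root $\rho$ of $(1-\alpha)(1-\rho)=(\alpha-\frac12)\rho e^{-\rho/2}$, which falls from $1$ to about $0.806$. For these $r$ and $1/r<\alpha<1-1/e$, partition matroids are strictly harder. For general matroids and $0.59\le\alpha<1-1/e$, we determine the optimal ratio up to $O(1/r)$. The lower bounds are unconditional in the value oracle model.

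## 1 Introduction

A diverse solutions problem asks for several good solutions that differ from each other as much as possible. General frameworks approximate the sum of pairwise distances for many problems with linear objectives [8, 9]. For NP-hard problems they typically relax the quality requirement, and this can be unavoidable. Gálvez et al. [7] give bi-criteria approximation schemes for knapsack, and show that without the relaxation no constant ratio is possible for two solutions unless P = NP.

For monotone submodular objectives, Neumann, Bossek and Neumann [11] proposed greedy sampling and evolutionary methods. Do, Guo, Neumann and Neumann [4] then analyzed two greedy algorithms. Under a cardinality constraint, their greedy with common elements returns $\alpha$-approximations with diversity ratio at least $1+\ln(1-\alpha)$, which vanishes at $\alpha=1-1/e$. Their greedy with representation limits returns nearly disjoint $1/r$-approximations, but its general objective guarantee is at most $1/2$ for every non-trivial limit. If $r$ disjoint $\alpha$-approximations exist, it guarantees quality $\alpha/2$. This problem differs from result diversification [1], where diversity is measured inside a single solution.

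The diversity ratios in [4] are proved against an upper bound that ignores the objective function, and the tightness examples concern those two algorithms. In this work, we study the approximability of the problem itself. An algorithm may exploit the existence of a diverse family of good solutions, but the value oracle may hide that family. We find where these two effects balance. We know of no earlier matching bounds for this problem at a ratio strictly between $0$ and $1$.

**Our Contributions.** Throughout, $r$ and $\alpha$ are constants. Unless stated otherwise, algorithms are told the optimal objective value, and so the numerical threshold. The lower bounds hold with or without this information.

- For uniform matroids, $r\in\{2,3\}$ and $1/r<\alpha<1-1/e$, the optimal ratio is the explicit function $\rho_r(\alpha)$ in (2) (Theorems 1 and 3). For every $r\ge2$, it is also the optimal ratio on instances having $r$ disjoint $\alpha$-approximate bases, provided in addition that $\alpha\le2/r$. On those instances the optimal value need not be known.
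- For $r\in\{2,3\}$ and the same range of $\alpha$, the optimal ratio on partition matroids is strictly smaller (Theorem 4). For a single solution, both constraints have optimal ratio $1-1/e$ [2, 10].
- For arbitrary matroids and $\alpha<1-1/e$, we give an algorithm whose ratio is optimal up to $O(1/r)$ when $\alpha\ge0.59$ (Theorems 2 and 4).

## 2 Preliminaries

This section fixes the model and proves two lemmas used by the algorithms.

### 2.1 Problem and Definitions

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone submodular with $f(\emptyset)=0$. Let $M=(V,\mathcal I)$ be a loop-free matroid of rank $K$, and let $n=|V|$. Both $f$ and $M$ are given by oracles. Put $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$, which we assume is positive. An *$\alpha$-approximation* is a set $S\in\mathcal I$ with $f(S)\ge\alpha\,\mathrm{OPT}$.

Following [4], a multiset $P=\{S_1,\dots,S_r\}$ is *feasible* if all its members are $\alpha$-approximations. The goal is to maximize
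$$ss(P)=\sum_{i<j}|S_i\triangle S_j|$$
over feasible multisets. We fix an optimal multiset $P^*$ and a base $O$ with $f(O)=\mathrm{OPT}$.

**Definition 1.** An algorithm is *$\rho$-approximate* if, with probability at least $2/3$, it returns a feasible $P$ with $ss(P)\ge\rho\,ss(P^*)$. The *optimal ratio* on a class of instances is the supremum of the ratios attainable with polynomially many queries, given the number $\mathrm{OPT}$.

Write $\sigma=1/r$, $\xi^+=\max\{\xi,0\}$, and $|x|=\sum_vx_v$ for a non-negative vector $x$. Let $\omega$ be the convex piecewise linear function on $[0,1]$ interpolating
$$\omega(j/r)=\frac{j(j-1)}{r(r-1)},\qquad j=0,\dots,r.$$
Put $\omega(x)=\sum_v\omega(x_v)$ and $D(x)=|x|-\omega(x)$. If each $v$ lies in an $x_v$ fraction of the members of $P$, then $ss(P)=r(r-1)D(x)$. We denote this vector for $P^*$ by $p$. Note that
$$\omega(\xi)\ge\frac{2}{r-1}(\xi-\sigma)^+,\quad\text{with equality for }\xi\le2\sigma. \tag{1}$$

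For $\sigma<\alpha<1$, let
$$\beta=\frac{\alpha-\sigma}{1-\sigma},\qquad H(\mu)=1-\beta+\beta e^{-\mu},$$
so that $1-\alpha=(1-\sigma)(1-\beta)$. The function $\mu H(\mu)$ is strictly increasing on $[0,1]$. Define $u$, $\delta$ and $\rho_r(\alpha)$ by
$$uH(u)=1-\alpha,\qquad \delta=1-\sigma-u,\qquad \rho_r(\alpha)=1-\frac{2\delta}{r-1}. \tag{2}$$
Then $1-\alpha<u<1-\sigma$ and $\delta=\beta ue^{-u}/(1-\beta)$. In particular, $\rho_2=2u$ and $\rho_3=u+1/3$.

### 2.2 Some Useful Properties

**Observation 1.** $D(p)\ge\lfloor(1-\alpha)K\rfloor/r$.

To see this, order $O$ and weigh each element by its marginal value over its predecessors. Deleting the $\lfloor(1-\alpha)K\rfloor$ lightest elements leaves an $\alpha$-approximation. Take this set and $r-1$ copies of $O$.

Hence an additive loss $O(\eta K)$ in diversity is a relative loss $O(\eta)$. Instances of bounded rank can be solved by enumeration, so we let $K\to\infty$, and $o(1)$ refers to this limit. In the analysis of algorithms we scale $f$ so that $\mathrm{OPT}=1$.

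Let $F$ be the multilinear extension of $f$. For $w\in\mathbb R_{\ge0}^V$, let $R(w)$ contain each $v$ independently with probability $1-e^{-w_v}$. Define
$$G(w)=1-\mathbb E f(R(w)),\qquad g_v(w)=\mathbb E[f(R(w)\cup\{v\})-f(R(w))].$$
Then $g=-\nabla G$. Part (b) of the next lemma lets an algorithm compete with $P^*$ and $O$ at the same time.

**Lemma 1.** Let $w\ge0$.

(a) $\langle g(w),\mathbf 1_O\rangle\ge G(w)$.

(b) Let $\theta\ge0$ and $h\in[0,1]^V$ satisfy $w_v+h_v\ge\theta$ for all $v\in O$. Put $d_v=p_v+(1-p_v)h_v\mathbf 1_O(v)$. Then
$$\langle g(w),d\rangle\ge G(w)-(1-\alpha)e^{-\theta}.$$

*Proof.* Write $R=R(w)$. For a random set $B$ independent of $R$, submodularity gives
$$\sum_v\Pr[v\in B]\,g_v(w)\ge\mathbb Ef(R\cup B)-\mathbb Ef(R).$$
Taking $B=O$ proves (a).

For (b), take $B=A\cup Y$. Here $A$ is a uniform member of $P^*$, and $Y$ independently contains each $v\in O$ with probability $h_v$. Then $\Pr[v\in B]=d_v$. Each $v\in O$ lies outside $R\cup Y$ with probability $e^{-w_v}(1-h_v)\le e^{-\theta}$.

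Fix $A$ and add the elements of $O$ to it in a fixed order. Their marginal values sum to at least $1-f(A)$, and they do not decrease if some elements are skipped. Therefore
$$\mathbb E[f(R\cup Y\cup A)\mid A]\ge f(A)+(1-e^{-\theta})(1-f(A))\ge1-(1-\alpha)e^{-\theta}.\qquad\square$$

We use two results of Chekuri, Vondrák and Zenklusen [3, Theorems 1.1, 1.3 and 1.4].

- Suppose a non-negative monotone submodular function has marginals in $[0,1]$ and mean $\mu$ under a product distribution. Then it is at most $(1-\gamma)\mu$ with probability at most $e^{-\mu\gamma^2/2}$.
- Swap rounding turns a point $x$ of the matroid polytope into a random independent set $S$ with $\Pr[v\in S]=x_v$ and $\mathbb Ef(S)\ge F(x)$. The indicators of distinct elements are negatively correlated.

**Lemma 2.** Let $M$ be uniform and let $\eta>0$ be constant. Suppose $x\in[0,1]^V$ satisfies $|x|\le(1-\eta)K$ and $F(x)\ge\alpha-o(1)$. In polynomial time and with probability $1-o(1)$, we can find a feasible $P$ with $ss(P)\ge r(r-1)(D(x)-\eta K)$.

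*Proof.* Independently for each $v$, choose $N_v\in\{\lfloor rx_v\rfloor,\lceil rx_v\rceil\}$ with mean $rx_v$. Put $v$ into $N_v$ uniformly chosen sets among $S_1,\dots,S_r$. Each $S_i$ has the product distribution with marginals $x$, and $\mathbb E\,ss=r(r-1)D(x)$. Both $|S_i|$ and $ss$ are sums of independent, bounded, non-negative variables with total mean $O(K)$. So they are within $o(K)$ of their means with probability $1-o(1)$.

Let $k=\lfloor\eta K/3\rfloor$, and let $C$ consist of the first $k$ elements chosen by the classical greedy algorithm. As $f(C)\le1$, all marginals of $f(C\cup\cdot)$ are at most $1/k$. The tail bound gives $f(C\cup S_i)\ge\alpha-o(1)$ for all $i$, with probability $1-o(1)$.

Now make $k$ greedy additions to each $C\cup S_i$. Each addition closes at least a $1/K$ fraction of the gap to $\mathrm{OPT}$. The final gap is at most $(1-\alpha+o(1))e^{-k/K}<1-\alpha$. The final sets have size at most $K$, and each pairwise distance has changed by at most $4k$. $\square$

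## 3 Continuous Greedy Algorithms for Diverse Solutions

Both algorithms build on continuous greedy [2] in its measured form [6]. They first compete with $P^*$, which causes little overlap but is only worth $\alpha$. They then compete with $O$ until the threshold is reached.

We describe them in continuous time. An implementation keeps each direction fixed for a step of length $\Delta=\Theta(n^{-3})$. It estimates $G$ and each $g_v$ within $n^{-2}$ by sampling, and relaxes each constraint involving them by $3/n$. Directions have bounded entries and the second derivatives of $G$ are bounded. So a step loses $O(\Delta/n+\Delta^2n^2)$ in value, and the total loss is $o(1)$. We omit these terms below.

### 3.1 Uniform Matroids: Greedy With a Deferred Switching Time

In this subsection, $\sigma<\alpha\le2\sigma$ and $\alpha<1-1/e$. For $r\le3$, the bound $\alpha\le2\sigma$ is automatic. Put $c^*=u/(1-\sigma)<1$. For $c\in[0,c^*]$, define
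$$U_c=\frac{1-\alpha}{H((1-\sigma)c)}\in[1-\alpha,u],\qquad t_c=-\ln U_c-\sigma c\in(0,1).$$
A first phase of length $c$ will need a second phase of length $t_c$.

The best switching time $c$ depends on how much capacity the second phase consumes, and this is unknown until it has been run. Algorithm 1 therefore runs one second phase that is valid for all switching times, and chooses $c$ afterwards. Using one direction for several objectives is an idea from [3]. The input $m$ is a guess of $m^*=\sum_v(p_v-\sigma)^+$.

> **Algorithm 1** (inputs $m$ and a small constant $\eta>0$)
>
> 1. Start from $z=z'=0$ and let $c$ run from $0$ to $c^*$. Write $w=z+z'$, and call $h_v(c)=\sigma c-z_v(c)$ the *lag* of $v$. Choose the velocities to minimize $|\dot w|$ subject to
> $$0\le\dot z_v\le\sigma+(1-\sigma)h_v,\qquad 0\le\dot z'_v\le1-\sigma,\qquad|\dot z'|\le m,$$
> $$\langle g(w),\dot w\rangle\ge G(w)-(1-\alpha)e^{-\sigma c}.$$
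> Record $w(c)$ and $\ell_v(c)=\int_0^ch_v(\tau)\,d\tau$.
> 2. Start from $\zeta=0$ and let $t$ run from $0$ to $1$. Choose $\dot\zeta\in[0,1]^V$ with $|\dot\zeta|\le K$ such that, for every recorded $c$,
> $$\langle g(w(c)+\zeta),\dot\zeta\rangle\ge G(w(c)+\zeta),\qquad\langle\ell(c),\dot\zeta\rangle\ge|w(c)|-cK.$$
> 3. Let $x_v(c)=1-\exp(-w_v(c)-\zeta_v(t_c))$. Take the largest recorded $c$ with $|x(c)|\le(1-\eta)K$, and set $x=x(c)$.
> 4. Raise coordinates below $\sigma$ towards $\sigma$, until $|x|=(1-\eta)K$ or all coordinates are at least $\sigma$. Round by Lemma 2.

Each direction is found by a linear program of polynomial size. A run is discarded if one of its programs is infeasible.

We have $\dot h_v\ge-(1-\sigma)h_v$. So $0\le h_v(c)\le\sigma c$, and $h_v(\tau)\le h_v(c)e^{(1-\sigma)(c-\tau)}$ for $\tau\le c$. Integrating gives
$$\ell_v(c)\le\frac\sigma2\quad\text{and}\quad\ell_v(c)\le Lh_v(c),\qquad\text{where }L=\frac{e^u-1}{1-\sigma}. \tag{3}$$
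In discrete time, $\ell$ is a left Riemann sum and $L$ grows by $O(\Delta)$, which again contributes only $o(1)$ below.

**Lemma 3.** If $m=m^*$, all the programs are feasible, and $F(x(c))\ge\alpha$ for every recorded $c$.

*Proof.* In Step 1, apply Lemma 1(b) with $\theta=\sigma c$ and the current lags. Split its vector $d$ as
$$\dot z'_v=(p_v-\sigma)^+,\qquad\dot z_v=\min\{p_v,\sigma\}+(1-p_v)h_v\mathbf 1_O(v).$$
These velocities satisfy all the constraints. By minimality, the chosen ones have $|\dot w|\le K+\sum_{v\in O}h_v$. Thus $|w(c)|\le cK+\langle\ell(c),\mathbf 1_O\rangle$. With Lemma 1(a), this shows that $\dot\zeta=\mathbf 1_O$ is always feasible in Step 2.

During Step 1, $\dot G\le-G+(1-\alpha)e^{-\sigma c}$ and $G(0)=1$. Hence
$$G(w(c))\le\beta e^{-c}+(1-\beta)e^{-\sigma c}=e^{-\sigma c}H((1-\sigma)c).$$
Adding $\zeta(t_c)$ multiplies this bound by $e^{-t_c}$, which gives $U_cH((1-\sigma)c)=1-\alpha$. $\square$

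We now show that a run which consumes more capacity creates less overlap. The exchange rate is $\lambda=1/H(u)-1>0$. The following inequalities between the parameters are proved in Appendix A.

**Lemma 4.** Let $c\in[0,c^*]$, $U=U_c$, $t=t_c$, and $\Gamma=\lambda(1-U-\sigma c)+1-U-\sigma$. Then

(a) $\Gamma\le\lambda(1-c)+\delta$;

(b) $\lambda(t+\sigma/2)\le\lambda(1-c)+\delta$;

(c) $\lambda(1+L)\le(1+\lambda)U$;

(d) $\Gamma\le(1+\lambda)Ut$.

**Lemma 5.** For a recorded $c$, let $y_v=1-\exp(-z_v(c)-\zeta_v(t_c))$ and $E=\sum_v(y_v-\sigma)^+$. Then $y_v\le1-U_c$ for all $v$, and
$$E\le\delta K+\lambda(K-|x(c)|).$$
If $c=c^*$, then also $E\le\delta K$.

*Proof.* Drop $c$ from the notation and put $q=\zeta(t)/t$. This is an average of directions from Step 2. So $q\in[0,1]^V$, $|q|\le K$ and $\langle\ell,q\rangle\ge|w|-cK$. Since $U=e^{-\sigma c-t}$,
$$y_v=1-Ue^{h_v+(1-q_v)t}\le1-U-U\big(h_v+(1-q_v)t\big). \tag{4}$$
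In particular $y_v\le1-U$. We claim that every element satisfies
$$\lambda(y_v-z_v+q_v\ell_v)+(y_v-\sigma)^+\le q_v\big(\lambda(1-c)+\delta\big). \tag{5}$$

If $y_v\le\sigma$, this follows from $y_v-z_v\le q_vt$, the first bound in (3), and Lemma 4(b).

If $y_v>\sigma$, substitute $z_v=\sigma c-h_v$, and use (4) and the second bound in (3). The left side of (5) is at most
$$\Gamma+\lambda(1+L)h_v-(1+\lambda)U\big(h_v+(1-q_v)t\big).$$
By parts (c) and (d) of Lemma 4, this is at most $q_v\Gamma$. Part (a) then gives (5).

Summing (5) over $v$ yields
$$\lambda(|y|+|z'|-cK)+E\le K\big(\lambda(1-c)+\delta\big).$$
The first bound on $E$ follows because $|x(c)|\le|y|+|z'|$.

At $c=c^*$ we have $1-U-\sigma=\delta$, so $\Gamma\ge(1+\lambda)\delta$. Lemma 4(d) gives $\delta\le Ut$. Then (4) gives $y_v-\sigma\le q_v\delta$, and so $E\le\delta K$. $\square$

**Theorem 1.** Let $\epsilon>0$, $1/r<\alpha\le2/r$ and $\alpha<1-1/e$. On uniform matroids, there is a polynomial-time $(\rho_r(\alpha)-\epsilon)$-approximate algorithm in each of these settings:

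(i) $r\in\{2,3\}$ and $\mathrm{OPT}$ is given;

(ii) $r\ge2$ and the instance has $r$ pairwise disjoint $\alpha$-approximations of size $K$. Here $\mathrm{OPT}$ need not be given.

*Proof.* Write $\rho=\rho_r(\alpha)$. Assume first that $\mathrm{OPT}$ is given, so feasibility can be tested. Try every $m\in\{0,1/r,\dots,K\}$ and return the most diverse feasible output. It suffices to analyze $m=m^*$.

Step 3 is well defined for small $\eta$, since $|x(0)|\le-K\ln(1-\alpha)\le(1-\eta)K$. Between consecutive recorded times, $|x(c)|$ changes by $O(n\Delta)=o(1)$. So the chosen $c$ either equals $c^*$ or has $|x(c)|\ge(1-\eta)K-o(1)$. In both cases Lemma 5 gives $E\le\delta K+O(\eta K)$. As $y_v\le\alpha\le2\sigma$, (1) yields $\omega(y)\le(1-\rho)K+O(\eta K)$.

We claim that
$$\omega(x)\le(1-\rho)K+\rho\,\omega(p)+O(\eta K). \tag{6}$$
In (ii), $m^*=0$ and $x(c)=y$. In (i), the function $\xi\mapsto\omega(1-e^{-\xi})$ has slope at most $1$ for $r=2$ and at most $2/3$ for $r=3$. Both values equal $2(1-\sigma)/(r-1)$. Since $|z'|\le c^*m^*$, (1) gives
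$$\omega(x(c))-\omega(y)\le\frac{2u\,m^*}{r-1}\le u\,\omega(p)\le\rho\,\omega(p).$$
Raising coordinates in Step 4 does not change $\omega(x)$ or decrease $F(x)$. This proves (6).

Next we show that $D(x)\ge\rho D(p)-O(\eta K)$. If Step 4 reaches $|x|=(1-\eta)K$, this follows from (6) and $D(p)\le K-\omega(p)$. That always happens in (ii), where $n\ge rK$. Otherwise $r\le3$ and all coordinates are at least $\sigma$.

- For $r=2$, we have $2D(x)=n-\omega(x)$ and $2D(p)\le n-\omega(p)$. Use (6) and $K\le n$.
- For $r=3$, we have $D(p)\le n/3$ and $D(x)=\sum_v\min\{1/3,1-x_v\}$. Also $1-x_v(c)\ge U_ce^{-(1-\sigma)c}\ge ue^{-u}$, because the middle expression decreases in $c$. The concave function $3ue^{-u}-u-1/3$ is positive at both ends of $[1/e,2/3]$. Hence $ue^{-u}\ge\rho/3$ and $D(x)\ge\rho n/3$.

Lemmas 2 and 3 and Observation 1 now give the claimed ratio for small $\eta$.

Finally, suppose $\mathrm{OPT}$ is unknown in (ii). It lies between $\max_vf(\{v\})$ and $K$ times this value. So one of polynomially many guesses $T$ satisfies $T\le\mathrm{OPT}\le(1+1/n)T$. Run the algorithm on $f/T$ with $m=0$ for each guess. Lemma 1 uses only $f(O)\ge1$ and $f(A)\ge\alpha$ for $A\in P^*$. The right guess therefore gives $F(x)\ge(\alpha-o(1))\mathrm{OPT}$, and succeeds as above. Among the outputs consisting of independent sets with $ss\ge(\rho-\epsilon)r(r-1)K$, return one with the largest minimum objective value. $\square$

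### 3.2 General Matroids: Greedy With a Fixed Switching Time

Under a general matroid, capacity saved in one part of the ground set need not be usable in another. We therefore fix the switching time in advance. For $c\in(0,1)$ and $0<\alpha<1-1/e$, define
$$s_c(\theta)=1-e^{-1+c(1-\theta)},\qquad\kappa(c)=\min_{0\le\theta<1}\frac{1-s_c(\theta)^2}{1-\theta^2},\qquad c_\alpha=\ln\Big(e-\frac{\alpha}{1-\alpha}\Big).$$
The minimum is attained at an interior point $\theta^*$. Differentiating shows that $\theta^*/(1-\theta^{*2})=cs/(1+s)$, where $s=s_c(\theta^*)\le1-1/e$. Hence
$$0<\theta^*<0.39\,c, \tag{7}$$
and $\kappa$ is continuous. Also $c\le\kappa(c)<1$, where the first inequality follows from $s_c(\theta)^2\le(c\theta+1-c)^2\le c\theta^2+1-c$.

Let $\mathcal P$ be the matroid polytope. It admits polynomial-time separation, and all maximal points of $\mathcal P$ below a given non-negative vector have the same coordinate sum [5, 12].

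> **Algorithm 2** (inputs $c\in(0,c_\alpha)$ and a guess $D_0$ of $D(p)$)
>
> 1. Start from $w=0$. For time $c$, move in a direction $a\in\mathcal P$ maximizing $\langle g(w),a\rangle$ subject to $D(a)\ge D_0$.
> 2. For time $1-c$, move in a direction $b\in\mathcal P$ maximizing $\langle g(w),b\rangle$.
> 3. Let $\bar a,\bar b$ be the average directions of the two phases. Put $x_v=1-e^{-w_v}$ and $y=\kappa(c)\bar a+(1-\kappa(c))\bar b$.
> 4. Raise $x$ to a maximal $x'\in\mathcal P$ with $x'_v\le\max\{x_v,y_v\}$ for all $v$.
> 5. Swap-round $x'$ independently $\lceil\ln K\rceil$ times. Return $r$ of the samples that are $\alpha$-approximations.

**Lemma 6.** Let $\kappa=\kappa(c)$. For all $a,b\in[0,1]$,
$$\big(1-e^{-ca-(1-c)b}\big)^2\le\kappa a^2+(1-\kappa)b.$$

*Proof.* The left side is at most $(ca+(1-c)b)^2\le ca^2+(1-c)b$. Since $\kappa\ge c$, this settles the case $b\le a^2$.

Otherwise write $b=\mu^2$ and $a=\mu\theta$, with $0<\mu\le1$ and $0\le\theta<1$. Let $\nu=\sqrt{\kappa\theta^2+1-\kappa}\in[\theta,1)$. The claim is equivalent to
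$$c\theta+(1-c)\mu\le\varphi(\mu):=\frac{-\ln(1-\nu\mu)}{\mu}=\sum_{j\ge1}\frac{\nu^j\mu^{j-1}}{j}.$$
It holds at $\mu=1$ by the definition of $\kappa$. For $\mu\le\nu$, the left side is at most $\nu\le\varphi(\mu)$.

The convex function $\varphi$ lies above its tangent at $1$. At $\mu=\nu$, that tangent has value $(2-\nu)\varphi(1)-\nu$. This is at least $\nu$, because $-\ln(1-\nu)\ge2\nu/(2-\nu)$. So the affine left side lies below the tangent at $\nu$ and at $1$, and hence on $[\nu,1]$. $\square$

**Theorem 2.** Let $r\ge2$, $0<\alpha<1-1/e$ and $\epsilon>0$. Given $\mathrm{OPT}$, there is a polynomial-time $\big((1-1/r)\kappa(c_\alpha)-\epsilon\big)$-approximate algorithm on all matroids.

*Proof.* Fix $c$ slightly below $c_\alpha$ and write $\kappa=\kappa(c)$. There are polynomially many possible values of $D(p)$, so we may assume $D_0=D(p)$.

Lemma 1(b) with $h=0$ and $\theta=0$ gives $G\le1-\alpha+\alpha e^{-c}$ after Step 1. By Lemma 1(a), after Step 2 we have
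$$G\le\frac{(1-\alpha)e^c+\alpha}{e}<1-\alpha.$$
Thus $F(x')\ge\alpha+\Omega(1)$. Since $f\le1$ on $\mathcal I$, each sample is an $\alpha$-approximation with probability $\Omega(1)$. So Step 5 finds $r$ of them with probability $1-o(1)$.

We have $x\le w=c\bar a+(1-c)\bar b\in\mathcal P$ and $y\in\mathcal P$. So Step 4 is valid and $|x'|\ge|y|$. By Lemma 6 and convexity, both $x_v^2$ and $y_v^2$ are at most $\kappa\bar a_v^2+(1-\kappa)\bar b_v$. With $Q(x)=\sum_vx_v(1-x_v)$, we obtain
$$Q(x')\ge\kappa\,Q(\bar a)\ge\kappa(1-1/r)D(\bar a)\ge\kappa(1-1/r)D(p).$$
The second inequality holds because $(1-1/r)(\xi-\omega(\xi))$ interpolates the concave function $\xi(1-\xi)$. The third holds because $D$ is concave.

For two samples $S$ and $S'$, the distance $|S\triangle S'|$ has mean $2Q(x')$. By negative correlation, each of $|S|$, $|S'|$ and $|S\cap S'|$ has variance at most $K$. With probability $1-o(1)$, all pairs of samples are therefore at distance $2Q(x')\pm K^{2/3}$. The output then has $ss\ge r(r-1)Q(x')-o(K)$. $\square$

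## 4 Lower Bounds in the Value Oracle Model

The hard instances contain a public set of valuable elements and a hidden diverse family. Members of the family use few public elements, because their hidden elements cover exactly what those miss. An algorithm cannot find this alignment, so each of its solutions must use more of the public set.

### 4.1 Hiding a Diverse Family

We use Vondrák's smoothing construction [14, Lemmas 3.1 and 3.2]. Let $f_0\ge0$ be monotone submodular on a finite set $X$ and invariant under a permutation group. Let $F_0$ be its multilinear extension, and let $\bar\xi$ denote the average of $\xi\in[0,1]^X$ over the group. For each $\epsilon_1>0$, there are $\epsilon_2>0$ and a function $\hat F$ on $[0,1]^X$ such that:

- $|\hat F-F_0|\le\epsilon_1$;
- $\hat F(\xi)=\hat F(\bar\xi)$ whenever $\|\xi-\bar\xi\|^2\le\epsilon_2$;
- $\nabla\hat F$ is non-negative and coordinatewise non-increasing.

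Our set $X$ consists of elements $o_1,\dots,o_r$ and disjoint sets $J_1,\dots,J_r,J',J''$, each of size $k\ge r$. For weights $\gamma_1,\dots,\gamma_4\ge0$ summing to $1$, define the coverage function
$$f_0(S)=\frac1r\sum_{i=1}^r\Big(\gamma_1[o_i\in S]+\gamma_2[S\cap(J_i\cup\{o_i\})\ne\emptyset]\Big)+\gamma_3[S\cap J'\ne\emptyset]+\gamma_4[S\cap J''\ne\emptyset].$$
The group permutes the indices $i$ and the elements within each of $J_1,\dots,J_r,J',J''$. We may omit $J'$ and $J''$ when $\gamma_3=\gamma_4=0$.

Fix $\theta=j/r$ with $1\le j<r$. The *planted sets* are the following.

- The set $B$ contains all the $o_i$ and one element from each of $J'$ and $J''$. Its value is $1$.
- For $i=1,\dots,r$, the set $A_i$ contains $o_i,\dots,o_{i+j-1}$, with indices modulo $r$. It also contains the $i$-th element of $J_l$ for every other index $l$, and the $i$-th element of $J''$. Its value is $\theta\gamma_1+\gamma_2+\gamma_4$.

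Replace each element of $X$ by a class of $\Theta(N)$ elements, with equal sizes within each orbit. The planted sets become unions of classes. The four orbits become public sets $V_O,V_J,V',V''$, each divided into its classes uniformly at random. We also allow null elements, on which the objective does not depend.

For a set $S$, let $\xi(S)\in[0,1]^X$ list the fractions of the classes that it contains. Let $s$, $\mu/k$, $\mu'/k$ and $\mu''/k$ be the fractions of $V_O$, $V_J$, $V'$ and $V''$ that it contains.

**Lemma 7.** Suppose $\theta\gamma_1+\gamma_2+\gamma_4=\alpha<1$. Suppose the matroid is invariant under permutations within each public set, and the planted sets are independent. For every $\epsilon>0$ and large enough $k$, there is a monotone submodular $f$, depending on the hidden classes, with these properties.

(a) $A_1,\dots,A_r$ are $\alpha$-approximations.

(b) Consider an algorithm that makes $2^{o(N)}$ queries and is told $\mathrm{OPT}$. With probability $1-o(1)$ as $N\to\infty$, every $\alpha$-approximation in its output satisfies
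$$(1-s)(\gamma_1+\gamma_2e^{-\mu})+\gamma_3e^{-\mu'}+\gamma_4e^{-\mu''}\le1-\alpha+\epsilon. \tag{8}$$

*Proof.* We may assume $\epsilon<1$. Let $\tau=\epsilon/3$, and define $f_0$ with the perturbed weights $(1-\tau)\gamma+\tau(0,1,0,0)$. This changes all values by at most $\tau$, and raises the value of $A_i$ to $\alpha+\tau(1-\alpha)$. Take $\epsilon_1=\tau(1-\alpha)/4$ and
$$f(S)=\hat F(\xi(S))-\hat F(0).$$
This function is monotone submodular and lies within $2\epsilon_1$ of $F_0(\xi(S))$. So $|\mathrm{OPT}-1|\le2\epsilon_1$ and $f(A_i)\ge\alpha+2\epsilon_1$, which proves (a).

All choices of the classes give isomorphic instances, so $\mathrm{OPT}$ does not depend on them. Fix the algorithm's random bits and run it on $\bar f(S)=\hat F(\bar\xi(S))-\hat F(0)$, which is also independent of the classes. By Hoeffding's inequality for sampling without replacement, a fixed set has $\|\xi-\bar\xi\|^2>\epsilon_2$ with probability $e^{-\Omega(N)}$. So with probability $1-o(1)$, $f$ and $\bar f$ agree on all queries and outputs of this run, and the run on $f$ is identical.

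An $\alpha$-approximation in the output then has $F_0(\bar\xi(S))\ge\alpha-4\epsilon_1\ge\alpha-\tau$. With the original weights, $1-F_0(\bar\xi(S))$ is the left side of (8) with each $e^{-\mu}$ replaced by $(1-\mu/k)^k$. This replacement changes it by at most $\tau$ for large $k$, which proves (b). $\square$

### 4.2 Uniform Matroids

**Theorem 3.** Let $r\ge2$, $1/r<\alpha<1$ and $\epsilon>0$. No algorithm making $2^{o(n)}$ queries is $(\rho_r(\alpha)+\epsilon)$-approximate on uniform matroids. This holds even if $\mathrm{OPT}$ is given and $r$ pairwise disjoint $\alpha$-approximations of size $K$ exist.

*Proof.* Use $\theta=\sigma$ and $\gamma=(1-\beta,\beta,0,0)$, without $J'$ and $J''$. Give every class size $N$ and let $K=rN=|V_O|$. The sets $A_i$ are disjoint bases, so the optimal value of $D$ is $K$.

Apply Lemma 7 with a small error $\epsilon'$. An independent set has $s+\mu\le1$, so (8) implies $(1-s)H(1-s)\le1-\alpha+\epsilon'$. Every member of a feasible output therefore has $s\ge1-u-O(\epsilon')$. Let $x$ be the vector of element frequencies in the output. By convexity of $\omega$, applied on $V_O$, and by (1),
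$$D(x)\le K-K\,\omega\big(1-u-O(\epsilon')\big)\le\big(\rho_r(\alpha)+O(\epsilon')\big)K.\qquad\square$$

**Corollary 1.** On uniform matroids with $r\in\{2,3\}$ and $\mathrm{OPT}$ given, the optimal ratio is $1$ for $\alpha\le1/r$, and is $\rho_r(\alpha)<1$ for $1/r<\alpha<1-1/e$.

The first case follows from [4]. With representation limit $1$, their algorithm returns $1/r$-approximations with $ss\ge(r-1)\min\{r(K-1),n-1\}$. For $r\le3$, no multiset exceeds $(r-1)\min\{rK,n\}$. The second case combines Theorems 1 and 3. For $\alpha>1-1/e$, polynomially many queries cannot find even one $\alpha$-approximation [10].

### 4.3 Partition Matroids

A partition matroid can confine the hidden elements to small blocks, where an algorithm has no spare capacity. Part (a) below adds a linear function to a hard one, an idea familiar from lower bounds for bounded curvature [13].

**Theorem 4.** The optimal ratio on partition matroids satisfies the following bounds.

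(a) If $\theta=j/r$ with $j\ge1$ and $\theta<\alpha<1-1/e$, it is at most
$$\frac{1-\omega(s_0)}{1-\omega(\theta)},\qquad\text{where }s_0=\theta+\frac{\alpha-\theta}{e(1-\alpha)}.$$
For $j=1$, this is strictly smaller than $\rho_r(\alpha)$.

(b) If $0.59\le\alpha<1-1/e$, it is at most $\kappa(c_\alpha)+O(1/r)$.

*Proof.* Fix $\theta=j/r$ and a large integer $\Lambda$. The classes in $V_O$ have size $\Lambda N$, those in $V'$ have size $(r-j)N$, and the rest have size $N$. Put $K_1=r\Lambda N$ and add $rK_1$ null elements. The matroid has three blocks:

- $V_O$ and the null elements, with capacity $K_1$;
- $V_J\cup V'$, with capacity $(r-j)N$;
- $V''$, with capacity $N$.

The planted sets are independent. Every independent set has $\mu\le(1-\theta)(1-\mu')$ and $\mu''\le1$.

Filling the first block of each $A_i$ with its own null elements gives a feasible multiset with $D\ge K_1(1-\omega(\theta))$. If every member of an output has $s\ge s_0$, then that output has $D\le K_1(1-\omega(s_0)+1/\Lambda)$. So whenever (8) forces $s\ge s_0-O(\epsilon)$, the optimal ratio is at most $(1-\omega(s_0))/(1-\omega(\theta))$.

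For (a), let $b=(\alpha-\theta)/(1-\theta)$ and $\gamma=(1-b,0,0,b)$. Then (8) gives $(1-s)(1-b)+b/e\le1-\alpha+\epsilon$, which yields the stated $s_0$. For $j=1$,
$$s_0-\sigma=\frac{\beta}{e(1-\beta)}>\frac{\beta ue^{-u}}{1-\beta}=\delta.$$
The strict inequality with $\rho_r(\alpha)$ now follows from (1).

For (b), we may assume $r\ge100$. Put $c=c_\alpha$, which is less than $0.247$. Take $j=\lceil r\theta^*\rceil$ with $\theta^*$ as in (7). Then $\theta<0.11<2-e(1-\alpha)/\alpha$. This ensures that the weights
$$\gamma_1=0,\qquad\gamma_2=\frac{(1-\alpha)e^c}{1-\theta},\qquad\gamma_3=1-\alpha,\qquad\gamma_4=\alpha-\gamma_2$$
are non-negative. Write $\mu'=1-c+\tau$, so that $\mu\le(1-\theta)(c-\tau)$. At $s=s_c(\theta)$, the left side of (8) is at least
$$\frac{\gamma_2e^{(1-\theta)\tau}+(1-\alpha)e^{c}e^{-\tau}+\gamma_4}{e}\ge\frac{\gamma_2+(1-\alpha)e^c+\gamma_4}{e}=1-\alpha.$$
Here we used $e^\xi\ge1+\xi$, and the linear terms cancel by the choice of $\gamma_2$. Decreasing $s$ increases the left side of (8) at rate at least $\gamma_2/e$. So we may take $s_0=s_c(\theta)$. The claim follows from $|\theta-\theta^*|\le1/r$ and $\omega(\xi)=\xi^2+O(1/r)$. $\square$

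**Corollary 2.** With $\mathrm{OPT}$ given and $0.59\le\alpha<1-1/e$, the optimal ratio is $\kappa(c_\alpha)\pm O(1/r)$, both on partition matroids and on all matroids.

The following table evaluates the bounds, rounded to three decimals. Our algorithmic entries assume that $\mathrm{OPT}$ is given.

| Setting | $\alpha=0.4$ | $0.5$ | $0.6$ | $\to1-1/e$ |
|---|---|---|---|---|
| Uniform, guarantee $1+\ln(1-\alpha)$ of [4] | 0.489 | 0.307 | 0.084 | 0 |
| Uniform, $r=2$, optimal | 1 | 1 | 0.860 | 0.806 |
| Partition, $r=2$, at most | 1 | 1 | 0.816 | 0.736 |
| Uniform, $r=3$, optimal | 0.963 | 0.893 | 0.804 | 0.771 |
| Partition, $r=3$, at most | 0.959 | 0.877 | 0.755 | 0.701 |
| All matroids, $r\to\infty$, at least | 0.916 | 0.845 | 0.692 | 0.600 |
| All matroids, $r\to\infty$, at most | 0.928 | 0.853 | 0.692 | 0.600 |

## 5 Conclusion

With a known quality threshold below $1-1/e$, we determined how well two or three diverse solutions can be approximated under a cardinality constraint. We showed that partition matroids are strictly harder once $\alpha>1/r$. For general matroids and $0.59\le\alpha<1-1/e$, we obtained the optimal ratio in the limit of many solutions.

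Three questions remain open. The first is the optimal ratio on all uniform instances for $r\ge4$. The second is the exact ratio on general matroids for fixed $r$, or for $\alpha<0.59$. The third is whether Theorems 1(i) and 2 hold when $\mathrm{OPT}$ is not given, in which case an algorithm cannot directly test its own output for feasibility.

## Appendix A: Proof of Lemma 4

Recall that $\sigma<\alpha\le2\sigma$ and $\alpha<1-1/e$. So $\beta<0.27$ for $r=2$, $\beta<0.45$ for $r=3$, and $\beta\le1/(r-1)$ for $r\ge4$. The definitions give
$$u=(1+\lambda)(1-\alpha),\qquad\delta=\frac{\alpha-\sigma}{(1-\beta)e^u+\beta},\qquad\lambda=\frac{\beta}{(1-e^{-u})^{-1}-\beta}=L\delta.$$
Since $(1-e^{-u})^{-1}\ge1/u+1/2$ and $\beta\le1/2$,
$$\lambda\le\beta u=(1+\lambda)(1-\sigma)\beta(1-\beta)\le\frac{1+\lambda}{6}.$$
The last step uses $\beta(1-\beta)\le1/4$ for $r\le3$, and $\beta\le1/(r-1)$ for $r\ge4$. Hence $\lambda\le1/5$. As $u<1-\sigma$, we also have $L<1.3$ for $r=2$, and $L<1.72$ always.

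Put $\mu=(1-\sigma)c\in[0,u]$. Since $\beta\le1/2$, the function $1/H$ is concave on $[0,\infty)$. So $U=(1-\alpha)/H(\mu)$ lies above its chord on $[0,u]$, that is,
$$(1+\lambda)U\ge u+\lambda\mu. \tag{9}$$
In particular $U\ge\mu$.

**(a)** The right side minus the left side is $(1+\lambda)U-u-\lambda\mu$, which is non-negative by (9).

**(b)** As $\lambda=L\delta$, we need $L(t+c-1+\sigma/2)\le1$. Since $\mu\le U$ and $1/e\le U\le1$,
$$t+c-1=\mu-\ln U-1\le U-\ln U-1\le1/e.$$
It remains to note that $1.3(1/e+1/4)<1$ and $1.72(1/e+1/6)<1$.

**(c)** As $\lambda\le\beta u$ and $(1+\lambda)U\ge u$, it suffices that $\beta(1+L)\le1$. This is clear if $\beta\le1/3$. Otherwise $r=3$ and $u\le\frac65\cdot\frac23\cdot\frac23=\frac8{15}$. Then $L<1.06$ and $\beta(1+L)<0.45\cdot2.06<1$.

**(d)** Let
$$\psi(s)=s+(1-s)\ln(1-s)=\sum_{j\ge2}\frac{s^j}{j(j-1)}.$$
This function is convex and increasing. It satisfies $\psi(s)\le s^2$ on $[0,1]$ and $\psi(s)\le0.62s^2$ on $[0,1/2]$. Substituting $t=-\ln U-\sigma c$, the claim becomes
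$$(1+\lambda)\psi(1-U)+\sigma c\big((1+\lambda)U-\lambda\big)\le\sigma.$$
The last bracket is at least $u-\lambda>0$. By (9), we may replace $c$ by its upper bound $((1+\lambda)U-u)/(\lambda(1-\sigma))$. The left side then becomes convex in $U$, so we only need to check $U=1-\alpha$ and $U=u$.

At $U=1-\alpha$, we need $(1+\lambda)\psi(\alpha)\le\sigma$. For $r\le3$, the left side is at most $1.2(1-2/e)<1/3$. For $r\ge4$, it is at most $1.2\cdot0.62\,\alpha^2<\sigma$, since $\alpha\le2\sigma\le1/2$.

At $U=u$, put $s=1-u=\sigma+\delta$. We need
$$(1+\lambda)\big[(1-\sigma)\psi(s)-\sigma s(1-s)\big]\le\sigma(s-\sigma).$$
The right side is positive and $\lambda\le1/5$. So it suffices to show that $\chi(s)\le0$, where
$$\chi(s)=1.2\big[(1-\sigma)\psi(s)-\sigma s(1-s)\big]-\sigma(s-\sigma).$$
The function $\chi$ is convex, and $\chi(\sigma)\le0$ because $\psi(\sigma)\le\sigma^2$. It is therefore enough to find $\bar s\ge1-u$ with $\chi(\bar s)\le0$.

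- For $r=2$, take $\bar s=1-1/e$. Then $\chi(\bar s)<-0.04$.
- For $r=3$, we have $0.42H(0.42)\le0.42-0.144\beta\le\frac23(1-\beta)=1-\alpha$, so $u\ge0.42$. Take $\bar s=0.58$. Then $\chi(\bar s)<-0.007$.
- For $r\ge4$, we have $u\ge1/2$ and $\beta\le1/3$. So $\delta\le\sigma/(1+(1-\beta)u)\le3\sigma/4$. Take $\bar s=7\sigma/4$. Then $\chi(\bar s)\le\sigma^2\big(1.2(0.15+1.17\sigma)-0.75\big)<0$. $\square$
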